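# A Hierarchy of Negative Results Concerning 0,1-Matrices With the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chandar showed that an $m\times n$ $0,1$-matrix with the Restricted Isometry Property (RIP) of order $k$ and distortion $D$ has $m\ge\min\{k^2/D^4,\,n/D^2\}$. We prove that this is the case $\ell=1$ of a hierarchy: for every integer $\ell\ge1$,
$$m\ge\min\left\{\frac{k^{1+1/\ell}}{D^4},\ n\left(\frac{(D+1)^\ell-(D-1)^\ell}{(D+1)^\ell+(D-1)^\ell}\right)^2\right\}.$$
A version for nonnegative matrices gives $m=\Omega(n\min\{1,D^{-2}\log^2n\})$ when $k=\Omega(n)$. We also show that the first new threshold is real. For fixed $D\ge3/2$ and $k=\lfloor n^\alpha\rfloor$, the optimal number of rows of a $0,1$-matrix is $(1+o(1))n/(D^2-1)$ when $1/2<\alpha<2/3$, and it is larger by a constant factor when $\alpha>2/3$.

## 1 Introduction

In compressive sensing, a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries is to be recovered from $Ax$, where the matrix $A$ has $m<n$ rows. The usual sufficient condition for stable recovery is the restricted isometry property of [CT05]. We use the scale-invariant form from [Cha08]. Throughout, $1\le k\le n$ and $D>1$.

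**Definition 1.** *An $m\times n$ matrix $A$ satisfies $(k,D)$-RIP if there is a $\sigma>0$ such that every $k$-sparse $x\in\mathbb R^n$ obeys*
$$\sigma\|x\|_2\le\|Ax\|_2\le D\sigma\|x\|_2 .$$

Random sign matrices achieve constant $D$ with $O(k\log(en/k))$ rows. Matrices with entries $0$ and $1$, such as those of [DeV07], need many more. Chandar [Cha08] proved that they must have
$$m\ge\min\left\{\frac{k^2}{D^4},\frac n{D^2}\right\}.\tag{1}$$
The quadratic bound was later extended to nonnegative matrices [Cha10]. For constant $D$ and $n$ much larger than $k^2$, it was strengthened by a logarithmic factor using [NN13, AGMS14]; see the account in [AGR15]. These improvements concern the first term of (1). Once $k\ge D\sqrt n$, the second term takes over, and (1) stops growing with $k$.

Two earlier works bear on this range. Guruswami, Manohar and Mosheiff [GMM22] apply $e^{-tA^TA}$ to a basis vector to show that a matrix with $k=\Omega(n)$, $D=O(1)$ and rank a constant fraction of $n$ has rows with $\Omega(\log n)$ nonzero entries. Together with Chandar's estimates, their argument forces $D$ to be at least a fractional power of $\log n$ for $0,1$-matrices with $k=\Omega(n)$ and $m\le n/2$. Kümmerle and Mixon [KM26, Theorem 4] find a barrier at the exponent $2/3$ by a second moment argument. For nonnegative matrices with unit columns whose $k$-column Gram matrices are within $\delta$ of the identity, their bound gives $m\ge(1-o(1))n/(1+\delta^2)$ when $k/n^{2/3}\to\infty$. This is the closest relative of our case $\ell=2$, and it is stronger under that normalization, but it does not give a bound of order $n/D^2$ for large $D$.

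In this note, we improve the second term of (1). For $0,1$-matrices with $k\ge(D^4n)^{\ell/(\ell+1)}$, Theorem 1 gains a factor of at least $\frac12\min\{\ell,D\}^2$. Theorem 2 handles all nonnegative matrices. It shows that they need $(1-o(1))n$ rows whenever $D=o(\log k/\log(2n/k))$. Theorem 3 gives $0,1$-matrices showing that the threshold $n^{2/3}$ cannot be lowered, and that bounded distortion is compatible with $m\le n/2$ for every $k\le n^\alpha$ with fixed $\alpha<1$.

The idea of testing $A$ on a function of $A^TA$ applied to a basis vector comes from [GMM22], and a similar trace argument appears in [ABS10]. We use a Chebyshev polynomial and evaluate its trace twice, once along the columns and once along the rows.

## 2 $0,1$-Matrices Get Worse at Every Threshold $n^{\ell/(\ell+1)}$

We begin with some notation. Let $\theta=\ln\frac{D+1}{D-1}$, so that $\theta\ge2/D$. For an integer $\ell\ge1$, define
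$$\tau_\ell=\frac{(D+1)^\ell-(D-1)^\ell}{(D+1)^\ell+(D-1)^\ell}=\tanh\frac{\ell\theta}2\ \ge\ \tanh\frac\ell D .$$
In particular, $\tau_1=1/D$ and $\tau_2=2D/(D^2+1)$.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put
$$a=\frac{D^2+1}{D^2-1}=\cosh\theta,\qquad w=\frac{D^2-1}2,\qquad T=T_\ell(a)=\cosh\ell\theta .$$
The polynomial $h(t)=T-T_\ell(a-t/w)$ has degree $\ell$. Since $a-t/w\in[-1,1]$ for $t\in[1,D^2]$,
$$h(0)=0,\qquad T-1\le h(t)\le T+1\ \text{ on }[1,D^2],\qquad \frac{T-1}{T+1}=\tau_\ell^2.\tag{2}$$
We write $A_S$ for the submatrix of $A$ formed by the columns in $S$.

**Theorem 1.** *Let $A$ be an $m\times n$ $0,1$-matrix satisfying $(k,D)$-RIP. Then, for every integer $\ell\ge1$,*
$$m\ge\min\left\{\frac{k^{1+1/\ell}}{D^4},\ \tau_\ell^2\,n\right\}.$$
*Moreover, $m\ge\min\left\{\frac{k^2}{D^4},\,n,\,\frac n{D^2-1}\right\}$.*

The proof starts from a bound on row and column weights, which restates the estimates of [Cha08].

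**Lemma 1.** *If $A$ is as in Theorem 1 and $m<k^2/D^4$, then each row and each column of $A$ has at most $\Delta=D^4m/k<k$ ones.*

*Proof.* Testing basis vectors shows that each column has between $\sigma^2$ and $D^2\sigma^2$ ones. If $x$ is the indicator vector of $k$ columns, Cauchy–Schwarz gives $(k\sigma^2)^2/m\le\|Ax\|_2^2\le D^2\sigma^2k$. Hence $D^2\sigma^2\le\Delta$, which settles the columns.

Suppose some row has ones in $s\le k$ given columns. Their indicator vector gives $s^2\le D^2\sigma^2s$, so $s\le\Delta<k$. Thus no row has $k$ ones, and we may take $s$ to be the full weight of the row. □

*Proof of Theorem 1.* Assume $m<k^{1+1/\ell}/D^4$. View $A$ as a bipartite graph on its rows and columns. By Lemma 1, the degrees are at most $\Delta$, and $\Delta^\ell<k$.

For a vertex $v$ that is not isolated, let $S(v)$ be the set of columns within distance $\ell$ of $v$. The distances to these columns all have the same parity. By stepping back and forth along an edge, we can reach each of them by a walk of one common length, either $\ell-1$ or $\ell$. Therefore $|S(v)|\le\Delta^\ell<k$.

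Let $B=A/\sigma$. For $j\le\ell$, the diagonal entry at $v$ of $(B^TB)^j$ or $(BB^T)^j$ is $\sigma^{-2j}$ times the number of closed walks of length $2j$ from $v$. Such walks stay within distance $\ell$ of $v$. So deleting the columns outside $S(v)$ does not change this entry.

No column $i$ is isolated. With $S=S(i)$, the eigenvalues of $B_S^TB_S$ lie in $[1,D^2]$, so (2) gives
$$h(B^TB)_{ii}=h(B_S^TB_S)_{ii}\ge T-1 .$$
For a nonzero row $u$ and $S=S(u)$, the eigenvalues of $B_SB_S^T$ lie in $\{0\}\cup[1,D^2]$, so
$$h(BB^T)_{uu}=h(B_SB_S^T)_{uu}\le T+1 .$$
For a zero row, this entry is $0$. Because $h(0)=0$, the matrices $h(B^TB)$ and $h(BB^T)$ have the same trace. It follows that $n(T-1)\le m(T+1)$, that is, $m\ge\tau_\ell^2n$.

For the last claim, assume $m<k^2/D^4$ and $m<n$. The largest row weight $r$ then satisfies $2\le r<k$. Consider the Gram matrix of the $r$ columns that meet a row of this weight. Let $p$ be the average of its diagonal entries, and let $q\ge1$ be the average of its off-diagonal entries.

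The all-ones vector gives $p+(r-1)q\le D^2\sigma^2$. Averaging the lower RIP bound over the vectors $e_i-e_j$ gives $p-q\ge\sigma^2$. Subtracting, $r\le rq\le(D^2-1)\sigma^2$. Counting the ones of $A$ now yields $n\sigma^2\le mr\le m(D^2-1)\sigma^2$. □

## 3 Nonnegative Entries Do Not Escape the Hierarchy

A nonnegative matrix may have no zero entries, so neighborhoods in a graph are no longer useful. We replace them by sets that carry most of the weight of the short walks.

**Theorem 2.** *Let $A$ be an $m\times n$ matrix with nonnegative entries satisfying $(k,D)$-RIP. Then, for every integer $\ell\ge1$ and every $0<\varepsilon<1$,*
$$m\ge(1-\varepsilon)\,n\left(\tau_\ell^2-\frac1k\Big(\frac{180\,n}{\varepsilon k}\Big)^{\ell}\right).$$

The next lemma supplies these sets. For a square matrix $H$, we write $H_S$ for the principal submatrix indexed by $S$.

**Lemma 2.** *Let $H$ be a symmetric matrix whose absolute row sums are at most $\beta$, and let $f(s)=\sum_{j\le\ell}f_js^j$. For every vector $v$, there is a set $S$ of at most $k$ indices such that*
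$$\left|v^Tf(H)v-v_S^Tf(H_S)v_S\right|\le\frac{(\ell+1)^2\|v\|_1^2}{k}\sum_j|f_j|\beta^j .$$

*Proof.* Taking absolute values entrywise, set $z=\sum_{t=0}^\ell\beta^{-t}|H|^t|v|$. Then $\|z\|_1\le(\ell+1)\|v\|_1$. Let $S$ index the $k$ largest entries of $z$, or all entries if there are fewer than $k$. For $i\notin S$ we have $z_i\le(\ell+1)\|v\|_1/k$.

The difference $v^TH^jv-v_S^TH_S^jv_S$ is a sum over the sequences $(i_0,\dots,i_j)$ that do not lie entirely in $S$. In absolute value, those with $i_t\notin S$ contribute at most
$$\sum_{i\notin S}(|H|^t|v|)_i\,(|H|^{j-t}|v|)_i\le\frac{(\ell+1)\beta^t\|v\|_1}{k}\cdot\beta^{j-t}\|v\|_1 .$$
Sum over $0\le t\le j$, and then over $j$ with weights $|f_j|$. □

*Proof of Theorem 2.* The claim is trivial for $k=1$, so let $k\ge2$. Scale $A$ so that $\sigma=1$, and put $G=A^TA$ and $H=aI-G/w$. By the RIP, every principal submatrix of $H$ of order at most $k$ has operator norm at most $1$. The off-diagonal entries of $H$ are nonpositive. Let $q$ be their average absolute value.

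We first control the row sums of $H$, by an averaging step used in [KM26] and a deletion step used in [GMM22]. Averaging $\mathbf 1_S^TH\mathbf 1_S\ge-k$ over all $k$-sets $S$ gives $k-k(k-1)q\ge-k$. So $q\le2/(k-1)$, and the average absolute row sum of $H$ is at most
$$1+\frac{2(n-1)}{k-1}\le\frac{5n}k .$$
Let $\beta=5n/(\varepsilon k)$. Delete each column of $A$ for which the corresponding row of $H$ has absolute sum greater than $\beta$. At least $(1-\varepsilon)n$ columns remain; call their number $n'$. From now on, $A$, $G$ and $H$ refer to these columns only, so Lemma 2 applies to $H$.

By the three-term recurrence, the coefficients $c_j$ of $T_\ell$ satisfy $\sum|c_j|\le3^\ell$. Put $\kappa=(\ell+1)^2(3\beta)^\ell/k$. Lemma 2 with $f=T_\ell$ and $v=e_i$ gives $T_\ell(H)_{ii}\le1+\kappa$. Since $h(G)=T\cdot I-T_\ell(H)$,
$$\operatorname{tr}h(G)\ge n'(T-1-\kappa).\tag{3}$$

Next we compute the trace along the rows. Let
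$$Q(s)=\frac{T-T_\ell(s)}{a-s}=\sum_jc_j\sum_{i<j}a^{j-1-i}s^i .$$
Then $h(t)=(t/w)\,Q(a-t/w)$. As $a,\beta\ge1$, the coefficients of $Q$ satisfy $\sum_i|Q_i|\beta^i\le\ell\,3^\ell(a\beta)^{\ell-1}$. If $v_u$ denotes row $u$ of $A$, written as a column vector, then
$$\operatorname{tr}h(G)=\frac1w\sum_{u=1}^mv_u^TQ(H)v_u .$$
For any set $S$ of at most $k$ columns, (2) gives
$$\frac1w(v_u)_S^TQ(H_S)(v_u)_S=h(A_SA_S^T)_{uu}\le T+1 .$$
Since $A$ is nonnegative, we also have
$$\sum_u\|v_u\|_1^2=\mathbf 1^TG\mathbf 1\le n'w(a+\beta)\le2n'wa\beta .$$
Apply Lemma 2 with $f=Q$ to each $v_u$ and add the errors. Using $a^\ell=\cosh^\ell\theta\le\cosh\ell\theta=T$, we obtain
$$\operatorname{tr}h(G)\le m(T+1)+2\ell\,n'\,T\kappa.\tag{4}$$

Together, (3) and (4) give $m\ge n'(\tau_\ell^2-(2\ell+1)\kappa)$. Finally, $(2\ell+1)(\ell+1)^2\le12^\ell$, so $(2\ell+1)\kappa\le(36\beta)^\ell/k$. □

Choosing $\ell$ in terms of $n$ and $k$ gives the following.

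**Corollary 1.** *Let $A$ be as in Theorem 2, and let $L=\left\lfloor\frac{\ln k}{2\ln(360n/k)}\right\rfloor$. Then*
$$m\ge\frac n4\tanh^2\frac LD .$$
*Along any sequence of such matrices with $D=o\left(\frac{\ln k}{\ln(2n/k)}\right)$, we have $m\ge(1-o(1))n$.*

*Proof.* We may assume $L\ge1$. With $\ell=L$ and $\varepsilon=1/2$, Theorem 2 gives $m\ge\frac n2(\tau_L^2-k^{-1/2})$. This suffices if $\tau_L^2\ge2k^{-1/2}$. Otherwise, note that $m\ge k$, because any $k$ columns are linearly independent. Since $L\ge1$, we get $m\ge k\ge360n/\sqrt k\ge\tau_L^2n$.

For the second claim, fix $\varepsilon$ and take $\ell=\lfloor\ln k/(2\ln(180n/(\varepsilon k)))\rfloor$. Then $\ell/D\to\infty$ and $k\to\infty$. Hence $\tau_\ell\to1$, while the error term in Theorem 2 is at most $k^{-1/2}\to0$. So $\liminf m/n\ge1-\varepsilon$ for every $\varepsilon$. □

When $k=\Omega(n)$, we have $L=\Theta(\log n)$, and the corollary gives $m=\Omega(n\min\{1,D^{-2}\log^2n\})$.

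## 4 Random $0,1$-Matrices Compress Below Each Threshold

We now turn to upper bounds.

**Theorem 3.** *Fix $\lambda>1$, an integer $\ell\ge1$, and $0<\alpha<\ell/(\ell+1)$. For all sufficiently large $n$, there is a $\lfloor n/\lambda\rfloor\times n$ $0,1$-matrix satisfying $(\lfloor n^\alpha\rfloor,D)$-RIP with*
$$D=3(\ell+2)\lambda^{(\ell+2)/4}.$$
*If $\alpha<2/3$, the same holds for every fixed $D>\sqrt{\lambda+1}$.*

Sparse random matrices were analyzed in [GMM21], which proves an RIP for the $\ell_p$ norm with $p<2$ and a weak spread property of the kernel for $p=2$. We need sharp constants for $p=2$. Our proof uses the dyadic decomposition of [FKS89] and the ordering of columns from [BGIKS08].

For the second claim of Theorem 3, we take $\ell=2$. Fix $\gamma$ with $\alpha/\ell<\gamma<1-\alpha$, and fix $c$ with $0<c<\min\{\gamma,1-\alpha-\gamma\}$. Set
$$m=\lfloor n/\lambda\rfloor,\quad k=\lfloor n^\alpha\rfloor,\quad d=n^\gamma,\quad p=d/m,\quad \eta=n^{-c},\quad W=\ln^4n .$$
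Note that $pk=o(\eta)$. Let the entries of $A$ be independent, each equal to $1$ with probability $p$. Asymptotic notation in this section may depend on the fixed parameters, but it is uniform over sets and vectors. We need two lemmas.

**Lemma 3.** *With probability $1-o(1)$, the following hold.*

*(a) Each column has $(1+o(1))d$ ones, and each row has $(1+o(1))\lambda d$ ones.*

*(b) For all sets $R$ of rows and $S$ of columns, $R\times S$ contains at most $6p|R||S|+6(|R|+|S|)\ln n$ ones.*

*(c) For every set $S$ of at most $k$ columns, at most $\eta d|S|$ ones of $A_S$ share a row with another one of $A_S$. The same is true with rows and columns exchanged.*

*Proof.* Part (a) follows from the Chernoff bound. For the other parts, we use that a binomial variable $X$ has $\Pr[X\ge t]\le2^{-t}$ when $t\ge6\,\mathbb EX$. A given pair $(R,S)$ therefore violates (b) with probability at most $n^{-4(|R|+|S|)}$, and a union bound proves (b).

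For (c), reveal the columns of $S$ in order. Call a one a *repeat* if an earlier column of $S$ has a one in its row. The ones counted in (c) number at most twice the repeats. As long as the revealed columns obey (a), they meet at most $2d|S|$ rows. So the probability that (a) holds and there are at least $t$ repeats is at most $\Pr[X\ge t]$, where $X$ is binomial with mean at most $2pd|S|^2=o(\eta d|S|)$.

Taking $t=\eta d|S|/2$ bounds this probability by $2^{-\eta d|S|/2}$. Since $\eta d$ is a positive power of $n$, a union bound over $S$ applies. The proof for rows is the same, with $2\lambda d$ in place of $2d$. □

Fix a matrix $A$ with these properties. Call a $k$-sparse unit vector $x$ *regular* if its nonzero entries have absolute value at least $1/(W\sqrt k)$. Given such an $x$ and a vector $y\in\mathbb R^m$, an *edge* is a pair $(u,i)$ with $A_{ui}=1$ and $x_iy_u\ne0$. Its *weight* is $|x_iy_u|$. The edge is
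$$\textit{descending}\text{ if }\ \frac{\sqrt d\,|y_u|}{|x_i|}\in[W^{-1},W],\qquad\textit{ascending}\text{ if }\ \frac{\sqrt d\,|x_i|}{|y_u|}\in[W^{-1},W].$$
For large $n$, no edge is both. Let $U$ consist of the descending edges whose row contains no other descending edge. Let $V$ consist of the ascending edges whose column contains no other ascending edge. Viewed as $0,1$-matrices, $U$ has orthogonal columns and $V$ has orthogonal rows. By (a), their operator norms satisfy
$$\|U\|\le(1+o(1))\sqrt d,\qquad\|V\|\le(1+o(1))\sqrt{\lambda d}.\tag{5}$$

**Lemma 4.** *If $x$ is regular and $\|y\|_2=O(1)$, the edges outside $U\cup V$ have total weight $o(\sqrt d)$.*

*Proof.* The edges with $|y_u|<1/n$ have total weight at most $2d\sqrt k/n=o(1)$, so we discard them. Divide the remaining rows and the columns into $O(\log n)$ dyadic classes each, of the form
$$R=\{u:b\le|y_u|<2b\},\qquad S=\{i:s\le|x_i|<2s\}.$$
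We have $|R|=O(b^{-2})$ and $|S|\le\min\{k,s^{-2}\}$. Put $\rho=\max\{s/b,b/s\}$.

By (b), the edges in $R\times S$ have weight
$$O(p\sqrt{mk}+\rho\log n)=O(\sqrt{d\,pk}+\rho\log n).$$
By (a), there are $O(d\min\{|R|,|S|\})$ of them, so their weight is also $O(d/\rho)$. If $R\times S$ contains an edge that is neither ascending nor descending, then $\rho\le2\sqrt d/W$ or $\rho\ge W\sqrt d/2$. In both cases, the weight of $R\times S$ is $O(\sqrt d(\sqrt{pk}+W^{-1}\log n))$. Summed over $O(\log^2n)$ pairs of classes, this is $o(\sqrt d)$.

Now consider the descending edges in the row class with parameter $b$. Their columns belong to $S'=\{i:|x_i|\ge b\sqrt d/W\}$, and $|S'|\le\min\{k,W^2/(db^2)\}$. By (c), at most $\eta W^2/b^2$ of these edges lie outside $U$. Each has weight at most $4b^2W\sqrt d$. Summing over classes gives $O(\eta W^3\sqrt d\log n)=o(\sqrt d)$.

Similarly, the ascending edges in the column class with parameter $s$ have their rows in $R'=\{u:|y_u|\ge s\sqrt d/W\}$. Regularity gives $|R'|=O(W^2/(ds^2))=O(W^4k/d)$, which is at most $k$ for large $n$. The row version of (c) then bounds the weight of the ascending edges outside $V$ in the same way. □

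*Proof of Theorem 3.* It is enough to bound $\|Ax\|_2$ above and below for regular $x$. Indeed, every $k$-sparse unit vector is the sum of a multiple of a regular vector and a disjointly supported $k$-sparse vector of norm at most $1/W$. So if $M$ and $M'$ are the maxima of $\|Ax\|_2$ over $k$-sparse unit vectors and over regular vectors, then $M\le M'+M/W$. Likewise, the two minima differ by $O(M/W)$. We will see that $M'=O(\sqrt d)$, so both differences are $o(\sqrt d)$.

*Upper bound.* Let $x$ be regular and let $y$ be a unit vector. Lemma 4 and (5) give
$$y^TAx\le(1+\sqrt\lambda+o(1))\sqrt d.\tag{6}$$
Rows that meet $U$ have $|y_u|\le W/\sqrt d$, and rows that meet $V$ have $|y_u|\ge\sqrt d/(W^2\sqrt k)$. If $\ell=2$, then $d>W^3\sqrt k$ for large $n$, so these two sets of rows are disjoint. Cauchy–Schwarz then improves (6) to
$$y^TAx\le(\sqrt{1+\lambda}+o(1))\sqrt d\qquad(\ell=2).\tag{7}$$

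*Lower bound.* Let $x$ be regular, and fix a constant $\mu\ge1$. For $i$ in the support of $x$, put $\phi_i=\mu^{\log_d(1/|x_i|)}$. Since $\alpha<\gamma\ell$, we have $|x_i|\ge d^{-\ell/2}$ for large $n$. Hence $1\le\phi_i\le\mu^{\ell/2}$. Let $E=\sum\phi_ix_i^2$, so that $1\le E\le\mu^{\ell/2}$.

Order the support by decreasing $|x_i|$. If row $u$ has a one in the support, its *owner* $\pi(u)$ is the first column of the support in which it has a one. Define
$$y_u=\phi_{\pi(u)}\,x_{\pi(u)}/\sqrt d$$
for these rows, and $y_u=0$ for the others. By (a),
$$\sum_u\frac{y_u^2}{\phi_{\pi(u)}}\le(1+o(1))E,\qquad\|y\|_2^2\le(1+o(1))\mu^{\ell/2}E,\tag{8}$$
where the sum runs over the rows that have an owner.

Let $g_i$ count the ones of column $i$ in rows that it does not own. By (c), the first $t$ of the numbers $g_i$ sum to at most $\eta dt$, for every $t$. Summation by parts gives $\sum g_ix_i^2\le\eta d$. Thus the owner edges $(u,\pi(u))$ contribute $(E+o(1))\sqrt d$ to $y^TAx$.

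Every owner edge is descending, so all edges of $U$ are owner edges. Lemma 4 now gives
$$y^TAx\ge(E-o(1))\sqrt d-\sum_{(u,i)\in V}|y_ux_i|.\tag{9}$$

Suppose $\ell=2$, and take $\mu=1$. Every row has $|y_u|\le1/\sqrt d<\sqrt d/(W^2\sqrt k)$, so $V$ is empty. Then (8) and (9) give $\|Ax\|_2\ge(1-o(1))\sqrt d$. With (7), this proves the second claim of the theorem.

In general, an edge $(u,i)\in V$ has $|x_i|=d^{-1+o(1)}|x_{\pi(u)}|$, and therefore $\phi_i=(\mu+o(1))\phi_{\pi(u)}$. Apply (5) to the vectors with entries $|y_u|/\sqrt{\phi_{\pi(u)}}$ and $\sqrt{\phi_i}\,|x_i|$. By (8), the sum in (9) is at most $(1+o(1))E\sqrt{\lambda d/\mu}$. For $\mu>\lambda$, dividing (9) by $\|y\|_2$ yields
$$\|Ax\|_2\ge\left(1-\sqrt{\lambda/\mu}-o(1)\right)\mu^{-\ell/4}\sqrt d .$$
Choose $\mu=\lambda(1+2/\ell)^2$. Then $1-\sqrt{\lambda/\mu}=2/(\ell+2)$ and $\mu^{\ell/4}\le e\lambda^{\ell/4}$. By (6), the distortion is at most $e(\ell+2)\lambda^{(\ell+2)/4}+o(1)$. □

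## 5 Conclusion

We have shown that the term $n/D^2$ in (1) is only the first step of a hierarchy. Comparing the lower bounds with Theorem 3 gives three tightness statements.

First, the exponent $2/3$ is a true transition. Fix $D$ and $\alpha<1$, and let $m^*$ be the least number of rows of a $0,1$-matrix with $n$ columns satisfying $(\lfloor n^\alpha\rfloor,D)$-RIP. For large $n$,
$$m^*=(1+o(1))\,n\min\left\{1,\frac1{D^2-1}\right\}\ \ \text{ if }\tfrac12<\alpha<\tfrac23,\qquad\quad m^*\ge\frac{4D^2}{(D^2+1)^2}\,n\ \ \text{ if }\alpha>\tfrac23 .$$
Both lower bounds come from Theorem 1. The upper bound comes from the identity matrix if $D^2\le2$, and otherwise from Theorem 3 with $\lambda$ approaching $D^2-1$. The second expression is strictly larger than the first when $D\ge3/2$, and their ratio tends to $4$ as $D$ grows.

Second, given a sequence $k=k(n)$, there are $0,1$-matrices with $m\le n/2$ and bounded distortion for all large $n$ if and only if $\limsup\log k/\log n<1$. The same holds for nonnegative matrices. This follows from Corollary 1 and from Theorem 3 with $\lambda=2$.

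Third, the dependence of $\tau_\ell$ on the ratio $\ell/D$ is right up to a logarithm. Fix $\ell$ and $\frac\ell{\ell+1}<\alpha<\frac{\ell+1}{\ell+2}$, and let $k=\lfloor n^\alpha\rfloor$ and $m=\lfloor\ell n/(\ell+1)\rfloor$. For large $n$, the least distortion of an $m\times n$ $0,1$-matrix satisfies
$$\frac{2\ell}{\ln(4\ell+4)}\le D\le9(\ell+3).$$
The upper bound is Theorem 3 with $\ell+1$ in place of $\ell$ and $\lambda=1+1/\ell$. For the lower bound, Theorem 1 gives $\tanh^2(\ell/D)\le\ell/(\ell+1)$, so $e^{2\ell/D}\le4\cosh^2(\ell/D)\le4(\ell+1)$.

We have not determined $m^*/n$ for $\alpha>2/3$, and we have not changed the term $k^2/D^4$. For $m=\lfloor n/2\rfloor$ and $\alpha$ in the interval just considered, our bounds on the least distortion are $\Omega(\ell)$ and $2^{O(\ell)}$. We leave this gap open.

## References

[ABS10] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

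[AGMS14] Z. Allen-Zhu, R. Gelashvili, S. Micali, and N. Shavit. Johnson-Lindenstrauss compression with neuroscience-based constraints. arXiv:1411.5383, 2014.

[AGR15] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn. Restricted isometry property for general $p$-norms. In *SoCG*, 2015. arXiv:1407.2178.

[BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton Conference*, 2008.

[CT05] E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12):4203–4215, 2005.

[Cha08] V. Chandar. A negative result concerning explicit matrices with the restricted isometry property. Manuscript, 2008.

[Cha10] V. Chandar. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

[DeV07] R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23:918–925, 2007.

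[FKS89] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. In *STOC*, 1989.

[GMM21] V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.

[GMM22] V. Guruswami, P. Manohar, and J. Mosheiff. Sparsity and $\ell_p$-restricted isometry. arXiv:2205.06738, 2022.

[KM26] C. Kümmerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

[NN13] J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. In *STOC*, 2013. arXiv:1211.0995.
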